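# CHATTERING OF THE OPTIMAL STATE FOR ELLIPTIC SYSTEMS WITH POLYGONAL STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of the system $-\Delta y+Ny=u$ in a $C^2$ domain of dimension two or three. The state has two components and is confined to a convex polygon with the origin in its interior. Let the desired state be a constant in the interior of the normal cone at an obtuse vertex, not collinear with that vertex and the origin. Suppose that an associated one-dimensional boundary layer avoids the sides not adjacent to the vertex. We prove that, for every sufficiently small control cost, the optimal state reaches the vertex along a closed $C^1$ hypersurface. Infinitely many layers, on which the two adjacent constraints are active in turn, accumulate geometrically at this hypersurface. Hence both active sets have infinitely many connected components. No symmetry is assumed, and the conclusion persists under small Hölder perturbations of the desired state. Neither obtuseness nor non-collinearity can be dropped.

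*Key words and phrases.* optimal control, state constraints, polygonal constraints, active sets, chattering, free boundary.

## 1. Introduction

Kunisch, Liang and Lu [9] studied elliptic control problems in which a vector-valued state has to remain in a polygon. Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded $C^2$ domain and let $N$ be a constant $2\times2$ matrix. We consider the state equation

$$\Lambda y:=-\Delta y+Ny=u\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0,\tag{1.1}$$

and the polygon $D=\{p\in\mathbb R^2:M_k^Tp\le\psi_k,\ k=1,\dots,m\}$.

**Problem 1.1.**
$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to (1.1) and } y(x)\in D \text{ for all } x\in\Omega .$$

The analysis in [9] covers $\Omega$ by sets on which only two neighbouring constraints can be active, and the computations there display one active set for each side. We ask what two neighbouring active sets look like where they meet. In other words, how does the optimal state arrive at a vertex?

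At an obtuse vertex it can arrive by passing infinitely often from one side to the other, and constant data suffice for this. Under Assumption 2.1, Theorem 5.4 shows that for all small $\alpha$ the two active sets contain infinitely many nested layers with nonempty interior. They accumulate at a hypersurface at distance of order $\alpha^{1/4}$ from $\partial\Omega$. Theorem 5.5 gives a local version for every Hölder continuous $y_d$ whose value at one boundary point satisfies that assumption. It applies, for example, to a regular polygon with $m\ge5$ centred at the origin, if this value is close to, but not on, the outward ray through a vertex.

The structure theory for multipliers in [2] assumes an active set with finitely many regular components. Our result shows that for polygonal constraints this assumption fails on an open set of data. The regularity results of [6] for box constraints do not address the number of components. For the scalar biharmonic obstacle problem, Caffarelli and Friedman [5] proved under a sign condition that the inactive set is connected.

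For ordinary differential equations, accumulation of switching points goes back to Fuller [8], and its stability is studied in [10, 13]. Robbins [12] found accumulating junction points for a state constraint of order three, see also [14]. The theory of several state constraints in [4] works with finitely many junctions. Christof [7] constructed a particular target for which a parabolic boundary control switches infinitely often in time. We know of no earlier result giving infinitely many active components in an elliptic state constrained problem for constant data, or for an open set of data.

Section 3 constructs a self-similar one-dimensional solution. Section 4 shows that every solution in $n$ variables which is close to it at one scale has the same structure at all smaller scales. There we use improvement of flatness by linearization, which Aleksanyan [1], following Andersson, applied to the scalar biharmonic obstacle problem near the profile $(x_n)_+^3$. Our profile has infinitely many free boundaries, and no a priori regularity of the inactive set is needed. Section 5 proves that the boundary layer of Problem 1.1 does come close to this profile. Section 6 discusses the assumptions.

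## 2. Preliminaries and Problem Setting

### 2.1. Problem Setting.

We assume that $\psi_k>0$ for all $k$ and that no constraint is redundant. Let $W=H^2\cap H^1_0(\Omega,\mathbb R^2)$. The optimal state $y^*\in W$ is the unique feasible function with

$$\alpha(\Lambda y^*,\Lambda(y-y^*))+(y^*-y_d,y-y^*)\ge0\quad\text{for all feasible }y\in W.\tag{2.1}$$

Let $v$ be the vertex at which constraints 1 and 2 are active, and let $\theta$ be its interior angle. Throughout, $\{i,j\}=\{1,2\}$. We put

$$\nu_i=-M_i/|M_i|,\qquad g=\nu_1\cdot\nu_2=-\cos\theta,\qquad K=\{z:\nu_1\cdot z\ge0,\ \nu_2\cdot z\ge0\},$$
$$\mathcal B=\{b_1\nu_1+b_2\nu_2:\ b_1,b_2>0\}.$$

Then $-\mathcal B$ is the interior of the normal cone of $D$ at $v$. For $b\in\mathcal B$ and $\beta_i=\nu_i\cdot b$ we have

$$b\cdot z\ge c|z|\ \text{ on }K,\qquad \beta_i-g\beta_j=(1-g^2)b_i>0.\tag{2.2}$$

Except in Proposition 6.2 the angle is obtuse, so that $0<g<1$ and $\beta_i>b_i$. The active sets are $\mathcal A_i=\{x\in\Omega:M_i^Ty^*(x)=\psi_i\}$, and $V=\mathcal A_1\cap\mathcal A_2=\{y^*=v\}$.

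For $\bar b\in\mathcal B$, the *boundary layer* $Z$ is the unique minimizer of

$$\int_0^\infty |Z''|^2+|Z|^2+2\bar b\cdot Z\,ds\quad\text{over } Z\in H^2(0,\infty),\quad Z(s)\in K,\quad Z(0)=-v.\tag{2.3}$$

**Assumption 2.1.** The vertex $v$ and the point $\bar y\in\mathbb R^2$ satisfy:

- (A1) $\theta>\pi/2$ and $\bar b:=v-\bar y\in\mathcal B$.
- (A2) The points $0$, $v$, $\bar y$ are not collinear.
- (A3) $M_k^T(v+Z(s))<\psi_k$ for all $s\ge0$ and all $k\ge3$.

Condition (A3) is void for $m=2$. Proposition 6.1 gives further sufficient conditions.

### 2.2. The Local System.

Let $E,F$ be constant matrices. We consider functions $z\in H^2_{loc}$, which are continuous since $n\le3$, and measures $\mu_i$ such that

$$\Delta^2z+E\Delta z+Fz+b=\nu_1\mu_1+\nu_2\mu_2,\qquad w_i:=\nu_i\cdot z\ge0,\quad\mu_i\ge0,\quad w_i\mu_i=0.\tag{2.4}$$

On any open set where the constraints $k\ge3$ are inactive, (2.1) shows that $y^*-v$ solves (2.4) with $E=-(N+N^T)$, $F=N^TN+\alpha^{-1}I$ and constant term $\alpha^{-1}b(x)$, where

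$$b(x)=v-y_d(x)+\alpha N^TNv.\tag{2.5}$$

The rescaling $z_{x_0,r}(x)=r^{-4}z(x_0+rx)$ replaces $(E,F,b)$ in (2.4) by $(r^2E,r^4F,b(x_0+r\,\cdot))$.

For a smooth cut-off $0\le\chi\le1$ supported in $B_1$, integration by parts and Young's inequality give

$$\int\Delta e\cdot\Delta(\chi^4e)\ge\frac12\int\chi^4|\Delta e|^2-C\int_{B_1}|e|^2.\tag{2.6}$$

**Lemma 2.2.** *Let $z$ solve (2.4) in $B_1$ with $|E|+|F|\le1$. Let $P\in C^2(\overline{B_1})$ solve (2.4) with $E=F=0$, a constant $b_0$ and measures $\lambda_i$. Then, with $C$ depending on $\|P\|_{C^2}$,*

$$\|z-P\|_{H^2(B_{3/4})}^2+\sum_i\int_{B_{3/4}}w_i\,d\lambda_i\le C\big(\|z-P\|_{L^2(B_1)}+|E|+|F|+\|b-b_0\|_\infty\big)^2 .$$

*Proof:* Test the difference of the two equations with $\chi^4(z-P)$, where $\chi=1$ on $B_{7/8}$. The measures contribute
$$-\sum_i\int\chi^4w_i\,d\lambda_i-\sum_i\int\chi^4\,\nu_i\cdot P\,d\mu_i$$
to the right-hand side, and both sums are nonnegative. Now use (2.6) and the interior $H^2$ estimate for $\Delta$. □

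The next lemma uses the energy method for compact supports, cf. [3]. It holds for $1\le n\le3$.

**Lemma 2.3.** *Let $c,L>0$. Suppose that a scalar or vector function $f\in H^2(B_1)$ satisfies*

$$\int\Delta f\cdot\Delta(\chi f)+c\int\chi|f|\le L\int\chi|f|(|\Delta f|+|f|)\quad\text{for all }0\le\chi\in C_c^\infty(B_1).$$

*If $\|f\|_{L^2(B_1)}$ is sufficiently small in terms of $c$ and $L$, then $f=0$ in $B_{1/2}$.*

*Proof:* Put $a=\|f\|_{L^2(B_1)}$. By (2.6), $\|f\|_{L^\infty(B_{1/2})}\le Ca$ and $\|f\|_{L^1(B_{1/2})}\le Ca^2$. For small $a$ it follows that $\|f_{0,1/2}\|_{L^2(B_1)}\le Ca^{3/2}\le a/2$. The hypothesis is inherited by $f_{x_0,r}$ for $r\le1$. Iteration therefore gives $f(0)=0$. Apply this to $f_{x_0,1/2}$ for $x_0\in B_{1/2}$. □

By (2.2), the lemma applies to solutions of (2.4) whenever $b$ takes its values in a compact subset of $\mathcal B$.

## 3. Self-Similar Solutions

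**Proposition 3.1.** *For every $b\in\mathcal B$ there are a number $\rho=\rho(b)>1$, compact intervals $J_1<J_2<\rho J_1$ of positive length with $\min J_1=1$, and a piecewise polynomial $Y_b\in C^2(\mathbb R,K)$ with the following properties.*

1. *$Y_b=0$ on $(-\infty,0]$, and $Y_b(\rho t)=\rho^4Y_b(t)$.*
2. *The zero set of $\nu_i\cdot Y_b$ is $I_i=(-\infty,0]\cup\bigcup_{k\in\mathbb Z}\rho^kJ_i$.*
3. *$Y_b''''+b=\nu_1\lambda_1+\nu_2\lambda_2$, where $\lambda_i$ is supported in $I_i$ and $\lambda_i\ge b_i\,dt$ there.*
4. *On $J_2$ the function $\nu_1\cdot Y_b$ is a quartic with negative leading coefficient. This quartic has a single critical point, which is interior to $J_2$.*

*The number $\rho$, the knots and the polynomial pieces depend analytically on $b$.*

*Proof:* In terms of $w_i=\nu_i\cdot Y_b$ the equation reads $w_i''''+\beta_i=\lambda_i+g\lambda_j$.

*Step 1: one crossing.* For $0<\sigma<1$ put

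$$d=6(1-\sigma),\quad p=\frac{(1-\sigma)(1+2\sigma)}{\sigma},\quad q=(1-\sigma)(2+\sigma),\quad\omega=\frac{(1-\sigma)^3}{\sigma},$$
$$U(t)=(t+d)^3(t+d-4p),\qquad L(t)=t^3(t+4q).$$

A *crossing of type $i$* is the pair

$$w_i=-\tfrac1{24}\big(\beta_iU1_{t>-d}-g\beta_jL1_{t>0}\big),\qquad w_j=-\tfrac1{24}\big(\beta_jL1_{t<0}-g\beta_iU1_{t<-d}\big).$$

It solves the equations with $\lambda_i=\beta_i(1_{t<-d}\,dt+p\delta_{-d})$ and $\lambda_j=\beta_j(1_{t>0}\,dt+q\delta_0)$. Since $p,q>d/3$,

$$w_i>0\text{ on }(-d,0],\quad w_i'(0)>0,\qquad w_j>0\text{ on }[-d,0),\quad w_j'(-d)<0.\tag{3.1}$$

Let $Q_{\sigma,\tau}=\tau U+(1-\tau)L$ and $\tau_i=\beta_i/(\beta_i-g\beta_j)>1$. Then

$$\begin{aligned}t>0:&\quad w_j=0,\quad w_i=-\tfrac1{24}(\beta_i-g\beta_j)\,Q_{\sigma,\tau_i},\\ t<-d:&\quad w_i=0,\quad w_j=-\tfrac1{24}(\beta_j-g\beta_i)\,Q_{\sigma,1-\tau_j}.\end{aligned}\tag{3.2}$$

*Step 2: an invariant.* Expanding gives $U-L=-4\omega(t^3+18t^2+108t+108q)$. With $\zeta=\tau\omega$ and $X=\zeta-q$ we obtain

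$$Q_{\sigma,\tau}(X+u)=u^4-6Su^2-8Ru-3S^2,\qquad S=X^2+12\zeta,\quad R=X^3+18X\zeta+54\zeta.\tag{3.3}$$

Where $S>0$, put $\Phi(\sigma,\tau)=R/S^{3/2}$. Regarding $X$ and $\zeta$ as independent variables,
$$S^{5/2}\Phi_X=54\zeta(4\zeta-3X),\qquad S^{5/2}\Phi_\zeta=54(X^2-2X\zeta-6\zeta).$$
Moreover $dq/d\sigma=-(1+2\sigma)$ and $d\zeta/dq=\zeta/(\sigma(1-\sigma))$. The chain rule yields

$$\partial_\sigma\Phi=\Theta(\sigma)\,\tau(\tau-1)\,S^{-5/2},\qquad\Theta(\sigma)=108\,\frac{(1+2\sigma)(2+\sigma)}{1-\sigma}\,\omega^2>0.\tag{3.4}$$

If $\tau>1$, then $S>0$ and $\Phi\to1$ as $\sigma\to0$. Hence $\Phi(\cdot,\tau)>1$ on $(0,1)$.

If $\tau<0$, then $X\to-\infty$ and $\Phi\to-1$ as $\sigma\to0$, while $X\to0$ as $\sigma\to1$. At $X=-6$ we have $S=12q-36<0$. So $S$ has a first zero $\sigma_*\in(0,1)$, at which $X<-6$. There
$$R=(X+6)S-6(3-q)X-18q>54(2-q)>0 .$$
Thus $\Phi(\cdot,\tau)$ is an increasing diffeomorphism from $(0,\sigma_*)$ onto $(-1,\infty)$.

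Consequently $\Psi_i=\Phi(\cdot,1-\tau_i)^{-1}\circ\Phi(\cdot,\tau_i)$ maps $(0,1)$ into a compact subinterval. So $\Psi_2\circ\Psi_1$ has a fixed point $\sigma_1$. Put $\sigma_2=\Psi_1(\sigma_1)$ and
$$\rho_i=\big(S(\sigma_i,\tau_i)/S(\sigma_j,1-\tau_i)\big)^{1/2},\qquad\rho=\rho_1\rho_2 .$$

*Step 3: gluing.* The equations are invariant under translations and under the dilations $Y\mapsto r^4Y(\cdot/r)$. By (3.2) and (3.3), the right part of the crossing of type $i$ with parameter $\sigma_i$ is the same polynomial as the left part of the crossing of type $j$ with parameter $\sigma_j$, once the latter is dilated by $\rho_i$ and translated.

In an increasing affine variable $u$, this common polynomial $w_i$ is a positive multiple of $-(u^4-6u^2-8\Phi u-3)$ with $\Phi>1$. It has a single critical point, a maximum at some $u>2$. By (3.1) it is positive and increasing where the first crossing ends, and positive and decreasing where the second begins. Hence these two points are in the right order, and $w_i>0$ between them.

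Repeating this in both directions gives a $K$-valued solution $Y$ which reproduces itself, dilated by $\rho$, after two crossings. The function $\Pi=Y'\cdot Y''-Y\cdot Y'''$ is continuous, and $\Pi'=|Y''|^2+b\cdot Y>0$. At the maximum just found, $Y'=0$ and $w_i'''<0$, so $\Pi>0$. Two crossings later $\Pi$ has been multiplied by $\rho^5$. Therefore $\rho>1$.

The crossings thus accumulate to the left at a finite point, which we take as the origin. We extend $Y$ by zero, with $\lambda_i=b_i\,dt$ for $t<0$. Since $Y^{(k)}=O(t^{4-k})$ for $k\le3$, the equation holds across $0$. A dilation gives $\min J_1=1$.

*Step 4: dependence on $b$.* By (3.4), $\Psi_i'(\sigma_i)=\rho_i^{-5}\,\Theta(\sigma_i)/\Theta(\sigma_j)$. So $\Psi_2\circ\Psi_1$ has derivative $\rho^{-5}<1$ at every fixed point. The fixed point is therefore unique, and it is analytic in $b$ by the implicit function theorem. □

For $\xi\in\mathbb R^n\setminus\{0\}$ define

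$$P_{b,\xi}(x)=|\xi|^{-4}Y_b(\xi\cdot x).$$

These functions solve (2.4) with $E=F=0$. They satisfy $P_{b,\rho\xi}=P_{b,\xi}$ and $(P_{b,\xi})_{0,r}=P_{b,r\xi}$. Locally uniformly in $b$, we have $|Y_b(t)|\ge ct^4$ and $|Y_b^{(k)}(t)|\le Ct^{4-k}$ for $t>0$ and $k\le3$. Differentiating $Y_b(t)=\rho^{-4k}Y_b(\rho^kt)$ with respect to $b$ gives

$$\|P_{b,\xi}-P_{b',\xi}\|_{L^\infty(B_1)}\le C|b-b'|\,(1+|\log|\xi||)\qquad\text{for }|\xi|\le2.\tag{3.5}$$

## 4. Stability of the Layers

Fix $\bar b\in\mathcal B$ and $\kappa\in(0,1)$. Constants may depend on both. We write $x=(x',x_n)$.

### 4.1. Improvement of Flatness.

In the first lemma, $Y=Y_{\bar b}$ and the sets $I_i$ belong to $\bar b$.

**Lemma 4.1.** *Let $e\in H^2(B_{3/4},\mathbb R^2)$ satisfy $\nu_i\cdot e=0$ on $\{x_n\in I_i\}$ for $i=1,2$. Suppose that $\int\Delta e\cdot\Delta\phi=0$ for all $\phi\in C_c^\infty(B_{3/4},\mathbb R^2)$ such that each $\nu_i\cdot\phi$ is supported in $\{x_n\notin I_i\}$. Then there are $a\in\mathbb R$ and $\eta\in\mathbb R^n$ with $|a|+|\eta|\le C\|e\|_{L^2}$ and*

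$$|e(x)-(a+\eta\cdot x)Y'(x_n)+4\eta_nY(x_n)|\le C|x|^5\|e\|_{L^2}\qquad\text{for }|x|\le r_0,$$

*where $r_0>0$ does not depend on $e$.*

The proof is deferred to the Appendix. The lemma says that all terms of order at most four come from translating the profile and changing $\xi$.

**Lemma 4.2.** *There are $\vartheta\in(0,\frac14)$ and $\delta_1,\epsilon_1,C_1>0$ with the following property. Let $|b_0-\bar b|\le\epsilon_1$, $\xi_n\ge|\xi|/2>0$ and $0<\epsilon\le\epsilon_1$. Let $z$ solve (2.4) in $B_1$ with*

$$\|z-P_{b_0,\xi}\|_{L^2(B_1)}\le\epsilon,\qquad|E|+|F|+\|b-b_0\|_\infty\le\delta_1\epsilon .$$

*Then there are $\hat x\in\mathbb R\mathbf e_n$ and $\hat\xi$ with $|\hat x|+|\hat\xi-\xi|/|\xi|\le C_1\epsilon$ and*

$$\|z_{\hat x,\vartheta}-P_{b_0,\vartheta\hat\xi}\|_{L^2(B_1)}\le\tfrac12\vartheta^\kappa\epsilon .$$

*Proof:* We may assume $1\le|\xi|\le\rho(b_0)$. Suppose that the claim fails with $\delta_1=\epsilon_1=1/k$ for data $z_k,b_{0,k},\xi_k,\epsilon_k$. We may assume $\xi_k\to\xi$. Put $P_k=P_{b_{0,k},\xi_k}$ and $e_k=(z_k-P_k)/\epsilon_k$. By Lemma 2.2, a subsequence of $e_k$ converges weakly in $H^2(B_{3/4})$, and uniformly, to some $e$ with $\|e\|_{L^2}\le1$.

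Let $G$ be a compact subset of $B_{3/4}$ in the interior of $\{\xi\cdot x\in I_i\}$. For large $k$ we have $\nu_i\cdot P_k=0$ on $G$, and the $i$-th measure of $P_k$ dominates $c\,dx$ there. Lemma 2.2 gives $\int_G|\nu_i\cdot e_k|\le C\epsilon_k$. Hence $\nu_i\cdot e=0$ on $\{\xi\cdot x\in I_i\}$.

On a compact subset of $B_{3/4}\cap\{\xi\cdot x\notin I_i\}$, both $\nu_i\cdot z_k$ and $\nu_i\cdot P_k$ are positive for large $k$, so both $i$-th measures vanish there. The remaining terms in the equation for $e_k$ are $O(1/k)$ in $L^2$. After a rotation and a dilation by $|\xi|\in[1,\rho(\bar b)]$, the limit $e$ therefore satisfies the hypotheses of Lemma 4.1.

Since $\xi_n\ge1/2$, that lemma provides $a,\eta$ with

$$\big|e+a\,\partial_{x_n}P_{\bar b,\xi}-\eta\cdot\nabla_\xi P_{\bar b,\xi}\big|\le C_0|x|^5\ \text{ near }0,\qquad|a|+|\eta|\le C_0 .$$

The constant $C_0$ and the neighbourhood do not depend on the sequence. Take $\hat x=\epsilon_ka\,\mathbf e_n$ and $\hat\xi=\xi_k+\epsilon_k\eta$. As $Y_{b_{0,k}}\to Y_{\bar b}$ in $C^1_{loc}$,

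$$\limsup_{k\to\infty}\ \epsilon_k^{-1}\|(z_k)_{\hat x,\vartheta}-P_{b_{0,k},\vartheta\hat\xi}\|_{L^2(B_1)}\le C\vartheta .$$

This is a contradiction if we chose $C_1=C_0$ and $\vartheta$ so small that $C\vartheta<\vartheta^\kappa/2$. □

### 4.2. Structure near the Vertex Set.

**Theorem 4.3.** *There is $\epsilon_0>0$ with the following property. Let $z$ solve (2.4) in $B_2$, and let*

$$\|z-Y_{\bar b}(x_n)\|_{L^2(B_2)}+|E|+|F|+\|b-\bar b\|_{C^{0,\kappa}(B_2)}\le\epsilon\le\epsilon_0 .$$

*Then there is a function $\varphi\in C^{1,\kappa/4}(\{|x'|<1\})$ with $|\varphi|\le C\epsilon$ such that:*

1. *For $|x'|<1$ and $|x_n|<1/5$, we have $z(x)=0$ if and only if $x_n\le\varphi(x')$.*
2. *At each $\bar x=(x',\varphi(x'))$ there is a normal vector $\xi$ to the graph with $|\xi-\mathbf e_n|\le C\epsilon$ and*
$$|z(x)-P_{b(\bar x),\xi}(x-\bar x)|\le C\epsilon|x-\bar x|^{4+\kappa}\qquad\text{for }|x-\bar x|\le\tfrac12.\tag{4.1}$$
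3. *If $0<t<1/5$ and $\xi_nt$ is the midpoint of an interval $\rho^kJ_i$ belonging to $b(\bar x)$, then $w_i=0<w_j$ in a neighbourhood of $\bar x+t\mathbf e_n$.*

*Proof:* *The expansion.* Fix $|x'|<1$. Put $x^0=(x',0)$, $\xi^0=\mathbf e_n$, $r_k=\vartheta^k$ and $\epsilon^k=C_2\epsilon r_k^\kappa$, with $C_2\ge1/\delta_1$ large. We construct $x^k\in x^0+\mathbb R\mathbf e_n$ and $\xi^k$ such that

$$\|z_{x^k,r_k}-P_{b(x^k),r_k\xi^k}\|_{L^2(B_1)}\le\epsilon^k.\tag{4.2}$$

For $k=0$ this follows from (3.5). Suppose it holds for $k$. The perturbation terms of $z_{x^k,r_k}$ are bounded by $\epsilon r_k^\kappa\le\delta_1\epsilon^k$. Lemma 4.2 gives $x^{k+1}$ and $\xi^{k+1}$ with
$$|x^{k+1}-x^k|\le C_1\epsilon^kr_k,\qquad|\xi^{k+1}-\xi^k|\le C_1\epsilon^k|\xi^k|,$$
and with error at most $\frac12\epsilon^{k+1}$ for the parameter $b(x^k)$. By (3.5), replacing $b(x^k)$ by $b(x^{k+1})$ costs at most $C(1+k)\epsilon(\epsilon^kr_k)^\kappa$. If $\epsilon_0$ is small, this is at most $\frac12\epsilon^{k+1}$ for all $k$. The increments are summable, so $|\xi^k-\mathbf e_n|\le C\epsilon$ and the induction continues.

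The limits $\bar x=(x',\varphi(x'))$ and $\xi$ satisfy $|x^k-\bar x|\le C\epsilon r_k^{1+\kappa}$ and $|\xi^k-\xi|\le C\epsilon r_k^\kappa$. Lemma 2.2 turns (4.2) into a uniform estimate on $B_{3/4}$. Together with (3.5) this proves (4.1).

*The graph.* Let $r=|x-\bar x|\le1/4$ and $s=\xi\cdot(x-\bar x)/|\xi|$, and let $C_3$ be large.

- If $s>C_3(\epsilon r^\kappa)^{1/4}r$, then $z(x)\ne0$, by (4.1) and $|Y_b(t)|\ge ct^4$.
- If $s<-C_3(\epsilon r^\kappa)^{1/4}r$, then $|z|\le CC_3^{-4}s^4$ on $B_{|s|}(x)$. Lemma 2.3, applied to $z_{x,|s|}$, gives $z(x)=0$.

For small $\epsilon_0$, every point $x\ne\bar x$ of the vertical line through $\bar x$ with $r\le1/4$ falls into one of these cases. This proves assertion 1. Other points of the graph are boundary points of $\{z=0\}$, so they satisfy $|s|\le Cr^{1+\kappa/4}$. Hence $\varphi\in C^{1,\kappa/4}$, and $\xi$ is normal to the graph.

*The layers.* On a ball $B_{ct}(\bar x+t\mathbf e_n)$, the $i$-th component of the profile in (4.1) vanishes and the $j$-th is at least $c't^4$. Rescale this ball to $B_1$. Then $w_j>0$, so $\mu_j=0$. Also $w_i\le C\epsilon$, and $z$ is bounded in $H^2(B_{3/4})$.

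For $f=\nu_i^\perp\cdot z$, the function $\Delta^2f$ is bounded in $L^2(B_{3/4})$. Hence $\Delta f$ is bounded in $L^\infty(B_{1/2})$. In $B_{1/2}$ we obtain

$$\Delta^2w_i+(\nu_i\cdot E\nu_i)\Delta w_i+G=\mu_i,\qquad G=\nu_i\cdot(b+Fz)+(\nu_i\cdot E\nu_i^\perp)\Delta f\ge\tfrac12\,\nu_i\cdot\bar b>0 .$$

Lemma 2.3 applied to $w_i$ proves assertion 3. □

## 5. The Boundary Layer

### 5.1. The One-Dimensional Layer.

**Lemma 5.1.** *Assume (A1). There is $T>0$ such that $Z\ne0$ on $[0,T)$ and $Z=0$ on $[T,\infty)$. Moreover $Z''(0)=0$, and $Z$ solves (2.4) on $(0,\infty)$ with $E=0$, $F=I$ and $b=\bar b$.*

*Proof:* The equation is the optimality condition for (2.3). The condition $Z''(0)=0$ is the natural boundary condition, since $-v$ is interior to $K$. As $Z\in L^2$, Lemma 2.3 shows that $Z$ has a zero. At the first zero $T$ we have $Z'(T)=0$, because both components $\nu_i\cdot Z$ are minimal there. By minimality of $Z$, it vanishes beyond $T$. □

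**Proposition 5.2.** *Assume (A1) and (A2). There are $T_k\to T$ and $r_k\to0$ such that*

$$r_k^{-4}Z(T_k-r_kt)\to Y_{\bar b}(t)\quad\text{uniformly for }|t|\le3 .$$

*Proof:* Put $Y(t)=Z(T-t)$ and $w_i=\nu_i\cdot Y$. Then $Y\in C^2$, $Y'''$ has locally bounded variation, and

$$w_i''''+w_i+\beta_i=\mu_i+g\mu_j\quad\text{on }(-\infty,T).$$

Testing with $w_i1_{(a,c)}$ gives the following fact:

(∗) If $w_i(a)=w_i(c)=0$ and $w_i>0$ on $(a,c)$, then $\mu_j((a,c))>0$.

*Step 1: some $w_i$ has a zero in $(0,T)$.* Otherwise $Y''''+Y+\bar b=0$ on $(0,T)$, with $Y=Y'=Y''=0$ at $0$. Then
$$Y''=\phi'\,Y'''(0+)-\phi\,\bar b,\qquad\phi(t)=\sinh(t/\sqrt2)\sin(t/\sqrt2).$$
The positive zeros of $\phi$ are simple. So $Y''(T)=0$ forces $Y'''(0+)$ to be a multiple of $\bar b$. Then $-v=Y(T)$ is a multiple of $\bar b$ as well, contrary to (A2).

*Step 2: the positive zeros of each $w_i$ accumulate at $0$.* Suppose that $w_i>0$ on a maximal interval $(0,c)$ with $0<c\le T$. By (∗), the zeros of $w_j$ in $[0,c]$ form an interval $[0,a]$.

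If $a>0$, then $\mu_j+g\mu_i=\beta_j\,dt$ on $(-\infty,a)$. Since $g>0$, neither measure has an atom at $0$. So $w_i$ vanishes at $0$ together with three derivatives, and $w_i''''+w_i=-(\beta_i-g\beta_j)<0$ on $(0,a)$. This contradicts $w_i>0$.

Hence $a=0$ and $\mu_j((0,c))=0$. By (∗), $c$ is not a zero of $w_i$, so $c=T$. This contradicts Step 1.

*Step 3: there are zeros $t_k\downarrow0$ of $w_2$ with $w_1'(t_k)\le0$.* Otherwise $w_1'>0$ at all zeros of $w_2$ in some interval $(0,c)$. By Step 2 we may take $w_1(c)=0$. Consider

$$H=w_1'w_1'''-\tfrac12(w_1'')^2+\tfrac12w_1^2+\beta_1w_1 .$$

It satisfies $dH=g\,w_1'\,d\mu_2$, $H(0+)=0$ and $H(c-)\le0$. Therefore $\mu_2((0,c))=0$. But $w_1>0$ at the zeros of $w_2$ in $(0,c)$, and this contradicts (∗).

*Step 4: comparison.* Choose an interval $\rho^lJ_2\subset[3,\infty)$. On it, $\nu_1\cdot Y_{\bar b}$ is a quartic $\pi$ with maximum at an interior point $s_0$. Let $s_1$ be the zero of $\pi$ to the right of $s_0$. Define $\hat Y=Y_{\bar b}$ on $(-\infty,s_0]$, and continue it as the same polynomial up to $s_1$. Then $\hat Y$ solves (2.4) on $(-\infty,s_1)$ with $E=F=0$.

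On $[s_0,s_1)$ the ratio $\pi'/\pi^{3/4}$ takes every value in $(-\infty,0]$. Hence there are $s_k\in[s_0,s_1)$ and $r_k>0$ with
$$w_1(t_k)=r_k^4\pi(s_k),\qquad w_1'(t_k)=r_k^3\pi'(s_k).$$
Since $\pi+|\pi'|$ is bounded below on $[s_0,s_1]$, we have $r_k\to0$.

Put $Y_k(t)=r_k^{-4}Y(t_k+r_k(t-s_k))$ and $e=Y_k-\hat Y$. Then $e(s_k)=e'(s_k)=0$, and $e$ vanishes far to the left. Test both equations with $e1_{t<s_k}$. The measures contribute with the good sign, as in Lemma 2.2. With integrals and norms over $(-\infty,s_k)$ we get

$$\|e''\|^2\le-r_k^4\int Y_k\cdot e\le-r_k^4\int\hat Y\cdot e\le Cr_k^4\|e''\| .$$

Thus $e\to0$ uniformly on $[-3,3]$. The claim follows with $T_k=T-t_k+r_ks_k$. □

### 5.2. Approximation of the Optimal State.

Let $h=\alpha^{1/4}$ and $\Omega_h=\Omega/h$, and let $d_h$ be the distance to $\partial\Omega_h$. Put $z(x)=y^*(hx)-v$ and $\tilde z=Z(d_h)$.

**Lemma 5.3.** *Assume (A1) and (A3). There is $\gamma>0$ such that, for small $h$, all $x_0\in\overline{\Omega_h}$ and all $L\ge1$,*

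$$\sup_{B_L(x_0)\cap\Omega_h}|z-\tilde z|^2\le C_L\Big(h^2+\int_{\Omega_h}\varpi\,|y_d(hx)-\bar y|^2dx\Big),\qquad\varpi(x)=e^{-\gamma\sqrt{1+|x-x_0|^2}} .$$

*Proof:* For small $h$, $d_h$ is of class $C^2$ on $\{d_h\le T+1\}$, with $|\Delta d_h|\le Ch$. By (A3), $\tilde z+v$ is feasible, and $\Delta\tilde z=Z''(d_h)+O(h)$.

Let $\phi\in H^2\cap H_0^1(\Omega_h,\mathbb R^2)$. We integrate by parts twice. The boundary terms vanish because $Z''(0)=0$ and $\phi=0$ on the boundary. This gives

$$(\Delta\tilde z,\Delta\phi)+(\tilde z+\bar b,\phi)=\sum_i\int\nu_i\cdot\phi\,d\tilde\mu_i+O(h)\int(|\phi|+|\Delta\phi|).$$

Here $\tilde\mu_i\ge0$ is the $i$-th measure of $Z$, spread over the level sets of $d_h$. It is supported in $\{\nu_i\cdot\tilde z=0\}$.

Take $e=z-\tilde z$ and $\phi=\varpi e$. Then the sum on the right is nonnegative. Moreover $v+z-\varpi e$ is a convex combination of feasible states at each point, so it may be inserted in the rescaled form of (2.1). With $\Lambda_h=-\Delta+h^2N$, subtraction yields

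$$(\Lambda_he,\Lambda_h(\varpi e))+\int\varpi|e|^2\le Ch\int\varpi(|e|+|\nabla e|+|\Delta e|)+\int\varpi\,|y_d(hx)-\bar y|\,|e| .$$

We have $|\nabla\varpi|+|\Delta\varpi|\le C\gamma\varpi$. Integration by parts gives $\int\varpi|\nabla e|^2\le C\int\varpi(|e|^2+|\Delta e|^2)$. For small $\gamma$ and $h$, it follows that $\int\varpi(|e|^2+|\Delta e|^2)$ obeys the asserted bound. Since $n\le3$ and $e=0$ on $\partial\Omega_h$, the local maximum estimate for the Laplacian finishes the proof. □

### 5.3. Chattering of the Optimal State.

Let $\mathbf n$ be the inner unit normal of $\partial\Omega$, and let $b(x)$ be given by (2.5).

**Theorem 5.4.** *Let Assumption 2.1 hold and let $0<\kappa<1$. There are $\alpha_0,\delta>0$ such that the following is true whenever $0<\alpha\le\alpha_0$ and $\|y_d-\bar y\|_{C^{0,\kappa}(\overline\Omega)}\le\delta$.*

1. *$\Gamma=\partial V$ is a compact $C^1$ hypersurface. It has the form $\{x+\ell(x)\mathbf n(x):x\in\partial\Omega\}$, where $\ell$ is continuous and $T/2\le\alpha^{-1/4}\ell\le2T$. The set $V$ consists of $\Gamma$ and all points of $\Omega$ on its inner side.*
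2. *There is a continuous normal field $\xi\neq0$ on $\Gamma$ such that, at each $\bar x\in\Gamma$,*
$$y^*(x)=v+\alpha^{-1}P_{b(\bar x),\xi(\bar x)}(x-\bar x)+O(|x-\bar x|^{4+\kappa}).$$
3. *For $i=1,2$ and all large $k$ there are continuous functions $t_{i,k}>0$ on $\partial\Omega$ with*
$$t_{2,k}>t_{1,k}>t_{2,k+1},\qquad t_{i,k+1}(x)=t_{i,k}(x)/\rho\big(b(x+\ell(x)\mathbf n(x))\big),$$
*such that $\Sigma_{i,k}=\{x+(\ell(x)-t_{i,k}(x))\mathbf n(x):x\in\partial\Omega\}$ is contained in $(\operatorname{int}\mathcal A_i)\setminus\mathcal A_j$.*

*In particular, each of $\mathcal A_1$, $\mathcal A_2$, $\Omega\setminus\mathcal A_1$ and $\Omega\setminus\mathcal A_2$ has infinitely many connected components.*

*Proof:* By Lemma 5.3,
$$\|z-\tilde z\|_{L^\infty(\Omega_h)}\le C(h+\delta).\tag{5.1}$$
By (A3), the constraints $k\ge3$ are therefore inactive everywhere if $h$ and $\delta$ are small.

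Let $\epsilon\le\epsilon_0$ be small. Fix one pair $(T',r)=(T_k,r_k)$ from Proposition 5.2 with $k$ large. Then $|T-T'|\le r/16$. Indeed, $Y_{\bar b}(1/16)\ne0$ gives $T>T'-r/16$, and Lemma 2.3 gives $Z(T'+r/16)=0$.

For $x_0\in\partial\Omega$, choose a rotation $\mathcal R$ with $\mathcal R\mathbf e_n=-\mathbf n(x_0)$, and put

$$\hat z(x)=r^{-4}\big(y^*(x_0+hT'\mathbf n(x_0)+hr\mathcal Rx)-v\big).\tag{5.2}$$

This function solves (2.4) in $B_2$. Its matrices are $-h^2r^2(N+N^T)$ and $r^4(I+\alpha N^TN)$, and its constant term is the rescaled function (2.5). In these coordinates $d_h=T'-rx_n+O(h)$. By Proposition 5.2 and (5.1), $\hat z$ satisfies the hypothesis of Theorem 4.3 for every $x_0$, provided first $k$ is large and then $h,\delta$ are small.

Where $d_h\le T'-r/8$, the function $|\tilde z|$ is bounded below, so $z\ne0$ by (5.1). Where $d_h\ge T'+r/8$, the function $\tilde z$ vanishes on a ball of radius $r/16$ around the point, so $z=0$ by (5.1) and Lemma 2.3. Every remaining point lies on the axis of one of the cylinders of Theorem 4.3. So $\partial V$ is a $C^1$ hypersurface which meets each normal segment exactly once. As it is compact, $\ell$ is continuous. This proves assertion 1.

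Scaling (4.1) back gives the expansion in assertion 2. Its remainder is uniform in $\bar x$, and $|hr\xi+\mathbf n|\le C\epsilon$. These two properties determine $\xi$. Indeed, if $P_{b,\xi}-P_{b,\hat\xi}=O(|x|^{4+\kappa})$, then the two profiles coincide by self-similarity. Comparing zero sets gives $\hat\xi\in\rho^{\mathbb Z}\xi$, and so $\hat\xi=\xi$ for small $\epsilon$. Both properties pass to limits along $\Gamma$, so $\xi$ is continuous.

Let $m_i$ be the midpoint of $J_i$, and put $t_{i,k}=\rho^{-k}m_i/|\xi\cdot\mathbf n|$. Here $\rho$ and $m_i$ belong to $b(\bar x)$, with $\bar x=x+\ell(x)\mathbf n(x)$. Assertion 3 now follows from Theorem 4.3(3).

Finally, each $\Sigma_{i,k}$ separates a collar of $\partial\Omega$. So points of $\Sigma_{i,k}$ for different $k$ lie in different components of $\mathcal A_i$, and also in different components of $\Omega\setminus\mathcal A_j$. □

**Theorem 5.5.** *Let $y_d\in C^{0,\kappa}(\overline\Omega,\mathbb R^2)$ with $0<\kappa<1$. Suppose that $\bar y=y_d(x_0)$ satisfies Assumption 2.1 at one point $x_0\in\partial\Omega$. Then there are $T',r>0$ such that, for all sufficiently small $\alpha$, the function (5.2) satisfies the conclusions of Theorem 4.3.*

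*Thus, at distance of order $\alpha^{1/4}$ from $x_0$, the set $V$ is bounded by a piece of a $C^1$ hypersurface. Along each line parallel to $\mathbf n(x_0)$ through this piece, the optimal state alternates infinitely often between the two sides adjacent to $v$.*

*Proof:* Lemma 5.3, centred at $x_0/h$, gives $|z-\tilde z|\le Ch^\kappa$ on $B_{2T+1}(x_0/h)\cap\Omega_h$. So the constraints $k\ge3$ are inactive there. The rescaled function (2.5) tends to $\bar b$ in $C^{0,\kappa}(B_2)$ as $h\to0$. The hypothesis of Theorem 4.3 follows as in the preceding proof. □

## 6. Discussion of the Assumptions

**Proposition 6.1.** *Assume (A1). Then (A3) holds in each of the following cases.*

1. *The constraints $k\ge3$ are strictly satisfied on $(v+K)\cap B_R(v)$, where $R^2=\frac54|v|^2+3\,v\cdot(\bar y-v)$.*
2. *$-v\in\mathcal B$, and $\bar y$ is sufficiently close to $\tau v$ for some fixed $\tau>1$.*

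*Proof:* 1. Expanding $\int_s^\infty|Z''+\sqrt2Z'+Z|^2\ge0$ gives $|Z(s)|^2\le\sqrt2\int_s^\infty(|Z''|^2+|Z|^2)$. The competitor $-v(1-s/4)_+^3$ in (2.3) bounds this integral by $(\frac3{16}+\frac47)|v|^2+2v\cdot(\bar y-v)$. Hence $|Z|<R$.

2. First let $\bar y=\tau v$. The orthogonal projection onto $\mathbb Rv$ maps $K$ into itself and does not increase (2.3). So $Z=-\phi v$ with $\phi\ge0$. On $(0,T)$ we have $\phi''''<0$, and $\phi''(0)=\phi''(T)=0$. Thus $\phi$ is convex and decreases from $1$ to $0$. So $v+Z$ runs through the segment $[0,v]$, on which the constraints $k\ge3$ are strict.

For two vectors $\bar b,\bar b'$, the variational inequalities for (2.3) give $\|Z-\tilde Z\|_{H^2}^2\le C|\bar b-\bar b'|\,\|Z-\tilde Z\|_{L^1}$, where $\tilde Z$ belongs to $\bar b'$. The $L^1$ norms are locally bounded by (2.2). Hence (A3) persists for nearby $\bar y$. □

Case 2 covers every vertex of a regular polygon with $m\ge5$ centred at the origin. The next proposition shows that obtuseness and (A2) cannot be omitted from Theorem 5.4. Its first part adapts the connectedness result of [5].

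**Proposition 6.2.** *Let $m=2$ and $N^T=-N$. Let $y_d$ be constant with $v-y_d\in\mathcal B$, and let $\alpha$ be so small that (2.5) belongs to $\mathcal B$.*

1. *If $\theta\le\pi/2$, then for at least one $i$ no component of $\Omega\setminus\mathcal A_i$ is compactly contained in $\Omega$.*
2. *If $0$, $v$, $y_d$ are collinear, then $\mathcal A_1=\mathcal A_2$.*

*Proof:* Here $N^TN=c_0I$ with $c_0\ge0$, and $\|\Lambda y\|^2=\|\Delta y\|^2+c_0\|y\|^2$ on $W$.

1. Since $|b|^2=b_1\beta_1+b_2\beta_2$, some $\beta_i$ is positive. The function $w=\nu_i\cdot(y^*-v)$ satisfies
$$\alpha\Delta^2w+(1+\alpha c_0)w+\beta_i=\mu_i+g\mu_j,\qquad g\le0 .$$
Suppose that $G\Subset\Omega$ is a component of $\{w>0\}$.

We first check that $w1_G\in H^2_0(G)$. Nonnegative $H^2$ functions satisfy $|\nabla w|^2/w\in L^2_{loc}$ on $\{w>0\}$, by Maz'ya's inequality $\int|\partial_kf|^4f^{-2}\le9\int|\partial_k^2f|^2$ for compactly supported $f\ge0$, see [11]. Let $\eta$ be smooth, with $\eta=0$ near $0$ and $\eta(s)=s$ for $s\ge1$. Then the functions $\epsilon\eta(w/\epsilon)1_G$ have compact support in $G$ and converge to $w1_G$ in $H^2$.

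Testing with $w1_G$ gives
$$\int_G\alpha|\Delta w|^2+(1+\alpha c_0)w^2+\beta_iw=g\int_Gw\,d\mu_j\le0,$$
which is impossible.

2. Collinearity and $v-y_d\in\mathcal B$ imply $-v\in\mathcal B$. The orthogonal projection onto $\mathbb Rv$ then preserves feasibility and does not increase the cost. So $y^*$ takes its values in $\mathbb Rv$, and this line meets $\partial D$ only at $v$. □

**Remark 6.1.** For $\theta=2\pi/3$ and $b_1=b_2$, solving $\Phi(\sigma,2)=\Phi(\sigma,-1)$ numerically gives $\sigma\approx0.09$ and $\rho\approx82$. The distance to $\Gamma$ then shrinks by a factor of about nine from one layer to the next, so a uniform mesh resolves very few layers. The triangles used in the experiments of [9] have no obtuse vertex.

**Remark 6.2.** For $\Lambda=-A\Delta+N$ with a constant invertible matrix $A$, the function $A(y^*-v)$ also solves a system (2.4). So Theorem 4.3 applies at obtuse vertices of $AD$. We have proved Theorems 5.4 and 5.5 only for $A=I$, and we do not know whether (A3) can be removed.

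## Appendix

*Proof of Lemma 4.1.* Let $\|e\|_{L^2}\le1$ and write $t=x_n$. Call an $H^2$ function $\phi$ *admissible* if $\nu_i\cdot\phi=0$ on $\{t\in I_i\}$ for $i=1,2$.

*Step 1: test functions and tangential regularity.* Each gap of $I_i$ is bounded by two intervals of positive length. For compactly supported admissible $\phi$, the function $\nu_i\cdot\phi$ is therefore the $H^2$-convergent sum of its restrictions to the slabs over these gaps. Each restriction belongs to $H^2_0$ of its slab. Hence the equation for $e$ holds for all such $\phi$.

We may thus test with $\chi^4e$, and do the same for tangential difference quotients of $e$. By (2.6), all tangential derivatives of $e$ are bounded in $H^2(B_{1/2})$, and they solve the same problem. So $x'\mapsto e(x',\cdot)$ is smooth from $\{|x'|\le\frac14\}$ into $H^2(-\frac14,\frac14)$. For each $x'$ and each compactly supported admissible $\phi(t)$,

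$$\int e_{tt}\cdot\phi''\,dt=\int f\cdot\phi\,dt,\qquad f=-2\Delta'e_{tt}-(\Delta')^2e,\tag{A.1}$$

where $\Delta'$ is the Laplacian in $x'$.

*Step 2: the homogeneous problem.* Choose $t_0\in(0,\frac14)$ in the interior of $I_1$, and put $t_k=\rho^{-k}t_0$. Let $X_k$ be the Hilbert space of admissible functions on $(-\infty,t_k)$, with norm $\|\phi\|_k=\|\phi''\|_{L^2(0,t_k)}$. Let $X_k^0$ be the subspace with $\phi(t_k)=\phi'(t_k)=0$. It has codimension at most two, because $\nu_1\cdot\phi$ vanishes near $t_k$.

The functions $Y'$ and $Y^\sharp=tY'-4Y$ belong to $X_k$. Their fourth derivatives are $Y^{(5)}$ and $tY^{(5)}$. By Proposition 3.1(3) and the density argument of Step 1, both functions are orthogonal to $X_k^0$. They are nonzero, and self-similar of degrees $3$ and $4$, so they are independent. Hence they span the orthogonal complement of $X^0_k$. By scaling,

$$\|aY'+cY^\sharp\|_k\simeq|a|\,t_k^{3/2}+|c|\,t_k^{5/2},\quad\text{uniformly in }k.\tag{A.2}$$

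*Step 3: the expansion.* Decompose $e(x',\cdot)=a_kY'+c_kY^\sharp+R_k$ with $R_k\in X_k^0$. Testing (A.1) with $R_k$ gives $\|R_k\|_k\le t_k^2\|f\|_{L^2(0,t_k)}$. Suppose that $\|f\|_{L^2(0,t_k)}\le Ct_k^{p-7/2}$ for all $k$. Then (A.2) yields

$$\|R_k\|_k\le Ct_k^{p-3/2},\qquad|a_{k+1}-a_k|\le Ct_k^{p-3},\qquad|c_{k+1}-c_k|\le Ct_k^{p-4}.\tag{A.3}$$

By Step 1 we may take $p=7/2$. Then $|a_k|\le C$ and $|c_k|\le Ct_k^{-1/2}$, so $\|e(x',\cdot)\|_k\le Ct_k^{3/2}$. The same holds for all tangential derivatives of $e$. Therefore $\|f\|_{L^2(0,t_k)}\le Ct_k^{3/2}$, and (A.3) holds with $p=5$, again for all tangential derivatives.

It follows that $a_k$ and $c_k$ converge to smooth functions $a(x')$ and $c(x')$ with bounded derivatives, and that

$$|e(x',t)-a(x')Y'(t)-c(x')Y^\sharp(t)|\le C|t|^5\qquad\text{for }|t|\le t_0 .$$

Expand $a$ to first order and $c$ to order zero at $x'=0$. Since $|Y'|\le C|t|^3$ and $|Y^\sharp|\le Ct^4$, the lemma follows with the constant $a(0)$ and $\eta=(\nabla'a(0),c(0))$. □
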